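# Optimal First-Order Methods for Convex (Strongly) Concave Minimax Problems with Functional Constraints and Unequal KKT Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT conditions of a minimax problem with functional constraints fall into four groups: stationarity for each player, and feasibility with complementarity for each player. We give each group its own tolerance and determine, up to constant factors, how many first-order oracle calls a deterministic method needs for each player. In the convex-concave case, two interacting groups with tolerances $a$ and $b$ cost $\Theta(1/\mathrm{AGM}(a,b))$ calls, where AGM is the arithmetic-geometric mean. Existing regularization techniques give $1/\sqrt{ab}$. In particular, with stationarity tolerance $\varepsilon$, feasibility and complementarity can be reduced to $\varepsilon'\ll\varepsilon$ in $\Theta(\varepsilon^{-1}\ln(\varepsilon/\varepsilon'))$ calls, without strong convexity or an error bound for the KKT system. The method combines a vanishing Tikhonov term with a growing proximal term, and its analysis uses an indefinite potential function. The upper and lower bounds match for both players at once, and also in the convex-strongly-concave case.

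## 1. Introduction

Many models in robust learning and decision making are zero-sum games in which each player has its own constraints. We study

$$
\min_{x}\max_{y}\ F(x,y)+g(x)-h(y),\quad\text{s.t.}\quad c(x)\le 0,\quad p(y)\le 0. \tag{1.1}
$$

The function $F$ is smooth, convex in $x$, and $\mu$-strongly concave in $y$, with $\mu=0$ allowed. The functions $g,h$ are convex with compact domains, and the vector functions $c,p$ have smooth convex components.

Xu and Ying [21] find an $\varepsilon$-KKT point of (1.1) and count the work of the two players separately. They need $\tilde O(\varepsilon^{-1})$ calls on the $x$-side. On the $y$-side they need $\tilde O(\varepsilon^{-1})$ calls for fixed $\mu>0$ and $\tilde O(\varepsilon^{-3/2})$ calls for $\mu=0$. Their solution concept puts one tolerance on all residuals, although their method solves the inner maximization much more accurately than the outer problem. This suggests a question.

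> *If some of the KKT conditions are wanted to many more digits than the others, what do those digits cost, and which player pays for them?*

### 1.1 Motivating Applications

Both applications discussed in [21] lead to unequal tolerances.

#### 1.1.1 Learning with Fairness Constraints

In fair AUC maximization, $c(x)\le0$ limits the correlation between the predictions and a sensitive attribute. Such a limit may be a requirement that is checked to high precision. Stationarity, by contrast, is useful only down to the statistical error of the data.

#### 1.1.2 Certifying a Worst Case

In robust portfolio selection, $y$ is a market scenario. A roughly optimal portfolio may be acceptable, while the scenario reported as its worst case should be an accurate best response. The conditions of the maximizer then need much smaller tolerances than those of the minimizer.

### 1.2 Related Work

#### 1.2.1 Minimax Problems

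With a single tolerance, anchored extragradient methods reduce the residual of a monotone inclusion to $\varepsilon$ in $O(\varepsilon^{-1})$ steps [3, 22]. For unequal tolerances, running them to the smallest tolerance costs $1/\min\{a,b\}$.

The best alternative known to us is to regularize each variable in proportion to its tolerance and apply a method for strongly-convex-strongly-concave problems [6, 7, 11]. This costs $1/\sqrt{ab}$, up to logarithms. Faster solvers cannot improve this approach in the worst case, because that rate is optimal for the class of regularized problems [23].

Recent papers settle the dependence on block smoothness constants [18] and count partial gradients separately [13, 15]. Our inner solver is assembled from ideas in this literature, and we credit them where they are used.

#### 1.2.2 Minimization with Functional Constraints

Lan and Monteiro [8] allow separate primal and dual tolerances, and the bound for their perturbed penalty method involves the geometric mean of the two. For a common tolerance, Lu and Zhou [12] obtain $\tilde O(\varepsilon^{-1})$. Sujanani, Ghadimi and Wolkowicz [19] remove the logarithm for affine constraints. Lower bounds of order $\varepsilon^{-1}$ appear in [14, 16].

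Combining proximal and Tikhonov terms goes back to Lehdili and Moudafi [10]. Our method differs in its schedule: the proximal weight grows, whereas in [12, 21] it decreases. A linear-algebra precedent for our result is the stopping rule of LSQR [17], which accepts either a tiny residual or a residual that is nearly orthogonal to the range of the matrix.

### 1.3 Contributions

Let $\varepsilon_x,\varepsilon_y$ be the stationarity tolerances and $\varepsilon_c,\varepsilon_p$ the tolerances for the two constraint families. Define

$$
\mathcal I_\mu(a,b)=\int_0^\infty\!\frac{d\delta}{\sqrt{(\delta^2+a^2)(\delta^2+\mu\delta+b^2)}},\qquad
\mathcal J_\mu(b)=\int_0^\infty\!\frac{d\delta}{\sqrt{\delta(\delta^2+\mu\delta+b^2)}},
$$

and

$$
\begin{aligned}
N_x&=\mathcal I_0(\varepsilon_c,\varepsilon_x)+\mathcal J_0(\varepsilon_x)+\mathcal I_\mu(\varepsilon_x,\varepsilon_y),\\
N_y&=\mathcal I_\mu(\varepsilon_p,\varepsilon_y)+\mathcal J_\mu(\varepsilon_y)+\mathcal I_\mu(\varepsilon_x,\varepsilon_y).
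\end{aligned}\tag{1.2}
$$

*First*, we give a method that uses $O(N_x)$ calls on the $x$-side and $O(N_y)$ calls on the $y$-side (Theorem 3.7). *Second*, we prove that every deterministic method with dimension-independent budgets needs $\Omega(N_x)$ and $\Omega(N_y)$ calls (Theorem 3.9). Hence neither player can save work at the other's expense. No logarithms are hidden in these bounds.

For $\mu=0$, Gauss's formula [2] and Lemma 3.1 give

$$
\mathcal I_0(a,b)=\frac{\pi}{2\,\mathrm{AGM}(a,b)}\asymp\frac{1+|\ln(a/b)|}{\max\{a,b\}},\qquad \mathcal J_0(b)\asymp b^{-1/2}.
$$

The four groups of conditions interact along the path $c$–$x$–$y$–$p$, and each link is priced by its *looser* tolerance, up to a logarithm. The table gives examples with $\mu=0$ and $\varepsilon'\le\varepsilon/2$.

| $(\varepsilon_c,\varepsilon_x,\varepsilon_y,\varepsilon_p)$ | Fixed regularization (total calls, up to logs) | Optimal $x$-calls | Optimal $y$-calls |
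|---|---|---|---|
| $(\varepsilon',\varepsilon,\varepsilon,\varepsilon')$ | $(\varepsilon\varepsilon')^{-1/2}$ | $\frac1\varepsilon\ln\frac{\varepsilon}{\varepsilon'}$ | $\frac1\varepsilon\ln\frac{\varepsilon}{\varepsilon'}$ |
| $(\varepsilon,\varepsilon,\varepsilon^2,\varepsilon)$ | $\varepsilon^{-3/2}$ | $\frac1\varepsilon\ln\frac1\varepsilon$ | $\frac1\varepsilon\ln\frac1\varepsilon$ |
| $(\varepsilon,\varepsilon,\varepsilon',\varepsilon')$ | $1/\varepsilon'$ | $\frac1\varepsilon\ln\frac{\varepsilon}{\varepsilon'}$ | $1/\varepsilon'$ |

For equal tolerances, (1.2) reduces to $N_x\asymp\varepsilon^{-1}$ and $N_y\asymp(\varepsilon(\mu+\varepsilon))^{-1/2}$. This improves both $y$-side bounds of [21] and answers the question at the end of that paper. That question alone can also be settled by applying an anchored method to the Lagrangian. Our main contribution is the dependence on unequal tolerances.

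### 1.4 Notations and Definitions

Norms are Euclidean or operator norms, and $\|w\|_M^2=\langle w,Mw\rangle$. The indicator function and normal cone of a set $Z$ are $\iota_Z$ and $\mathcal N_Z$. The Jacobian of $c$ is $J_c$. The symbol $\asymp$ means equality up to absolute constant factors.

**Definition 1.1** ($\boldsymbol\varepsilon$-KKT point). Let $\boldsymbol\varepsilon=(\varepsilon_c,\varepsilon_x,\varepsilon_y,\varepsilon_p)$. A tuple $(x,z,y,u)$ with $z,u\ge0$ is an $\boldsymbol\varepsilon$-KKT point of (1.1) if

$$
\begin{aligned}
&\operatorname{dist}\big(0,\nabla_xF(x,y)+\partial g(x)+J_c(x)^\top z\big)\le\varepsilon_x,&&\|[c(x)]_+\|\le\varepsilon_c,&&\textstyle\sum_i|z_ic_i(x)|\le\varepsilon_c,\\
&\operatorname{dist}\big(0,\nabla_yF(x,y)-\partial h(y)-J_p(y)^\top u\big)\le\varepsilon_y,&&\|[p(y)]_+\|\le\varepsilon_p,&&\textstyle\sum_i|u_ip_i(y)|\le\varepsilon_p.
\end{aligned}
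$$

For equal tolerances these are the conditions of [21]. We require an algorithm to output the multipliers, as the algorithm of [21] does.

**Definition 1.2** (oracle calls). An *$x$-call* at $(x,y,\alpha)$, with $\alpha\ge0$, returns $\nabla_xF(x,y)$, $c(x)$, $J_c(x)$ and $\mathrm{prox}_{\alpha g}(x)$. A *$y$-call* returns $\nabla_yF(x,y)$, $p(y)$, $J_p(y)$ and $\mathrm{prox}_{\alpha h}(y)$. At $\alpha=0$ the proximal mapping means its limit, the projection onto the domain.

## 2. Technical Assumptions and Proposed Algorithm

Fix $\Lambda\ge1$ and $\mu\in[0,1]$. Constants in $O(\cdot)$ depend only on $\Lambda$.

**Assumption 1.**

1. $F(\cdot,y)$ is convex, $F(x,\cdot)$ is $\mu$-strongly concave, and the components of $c$ and $p$ are convex.
2. $g$ and $h$ are proper, closed, convex, and $\Lambda$-Lipschitz on their domains. The domains are compact, with diameter at most $\Lambda$.
3. $\nabla F,J_c,J_p$ are $\Lambda$-Lipschitz. On the domains, the norms of $\nabla F,c,p,J_c,J_p$ are at most $\Lambda$.

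**Assumption 2** (Slater's condition). For each $z\ge0$ there is $\bar x\in\operatorname{dom}g$ with $\langle z,c(\bar x)\rangle\le-\|z\|/\Lambda$. For each $u\ge0$ there is $\bar y\in\operatorname{dom}h$ with $\langle u,p(\bar y)\rangle\le-\|u\|/\Lambda$.

Assumption 2 measures the Slater margin in the Euclidean norm. It holds if each player has a point at which all its constraint values are at most $-1/\Lambda$. Every problem covered by [21] satisfies both assumptions for some $\Lambda$.

### 2.1 Proposed Algorithmic Framework

Let $R=5\Lambda^3$, $Z=\{z\ge0:\|z\|\le R\}$ and $U=\{u\ge0:\|u\|\le R\}$. Write $w=(x,z,y,u)$, and index its four *blocks* by $i\in\{x,z,y,u\}$. For $z\in Z$ and $u\in U$, the Lagrangian

$$
F(x,y)+g(x)-h(y)+\langle z,c(x)\rangle-\langle u,p(y)\rangle
$$

is convex in the *min-blocks* $(x,u)$ and concave in the *max-blocks* $(y,z)$. Its saddle operator is $\mathcal A=G+\partial\psi$, where

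$$
G(w)=\big(\nabla_xF+J_c^\top z,\ -c,\ -\nabla_yF+J_p^\top u,\ -p\big),\qquad \psi(w)=g(x)+\iota_Z(z)+h(y)+\iota_U(u).
$$

Put $\mu_y=\mu$, $\mu_x=\mu_z=\mu_u=0$ and $\Sigma=\operatorname{diag}(\mu_iI)$. Then

$$
\langle v-v',w-w'\rangle\ge\|w-w'\|_\Sigma^2\qquad\text{for } v\in\mathcal A(w),\ v'\in\mathcal A(w'). \tag{2.1}
$$

Let $M=\operatorname{diag}(m_iI)\succ0$. A *subproblem with weights $M$* is an inclusion $0\in\mathcal T(w)$, where $\mathcal T(w)$ equals $\mathcal A(w)+(M-\Sigma)w$ plus a known constant vector. We also allow *one-player subproblems*. In these, one of the pairs $(x,z)$, $(y,u)$ is fixed at a point of its domain, and its rows are deleted.

In the norm $\|\cdot\|_M$, a subproblem is a 1-strongly-convex-1-strongly-concave saddle problem. It has a unique solution $w^*$, and $\|w-w^*\|_M\le\|e\|_{M^{-1}}$ whenever $e\in\mathcal T(w)$. To *solve it from $\tilde w$* means to compute $w$ and $e\in\mathcal T(w)$ such that

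$$
\|e\|_{M^{-1}}\le\tfrac18\|\tilde w-w^*\|_M. \tag{2.2}
$$

The triangle inequality gives

$$
\|e\|_{M^{-1}}\le\tfrac19\|w-\tilde w\|_M\ \Longrightarrow\ (2.2)\ \Longrightarrow\ \|e\|_{M^{-1}}\le\tfrac17\|w-\tilde w\|_M. \tag{2.3}
$$

Set $\varepsilon_z=\varepsilon_c$ and $\varepsilon_u=\varepsilon_p$. The parameters of the method are

$$
\theta_i=\frac{\varepsilon_i}{20\Lambda R^2},\quad D=\operatorname{diag}(\theta_iI),\quad \delta_t=2^{-t},\quad P_t=\frac{D^2}{\delta_t},\quad Q_t=\Sigma+\delta_tI,\quad M_t=P_t+Q_t.
$$

Let $T_x$ and $T_y$ be the least integers satisfying

$$
\delta_{T_x}\le\min\{\theta_z,\ \theta_x^2(\mu+\theta_y)\},\qquad \delta_{T_y}\le\min\{\theta_u,\ \theta_y^2\theta_x\}. \tag{2.4}
$$

**Algorithm 1** (Tikhonov method with growing proximal weights).

1. Take $x^0\in\operatorname{dom}g$ and $y^0\in\operatorname{dom}h$. Set $w^0=(x^0,0,y^0,0)$ and $r^0=0$.
2. For $t=1,\dots,T:=\max\{T_x,T_y\}$:
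   - Call $x,z$ *active* if $t\le T_x$, and $y,u$ *active* if $t\le T_y$. Inactive blocks keep their values. The next two operations act only on the active blocks.
   - Starting from $\tilde w^t=w^{t-1}-M_t^{-1}r^{t-1}$, solve the following subproblem, which has weights $M_t$, and call the result $(w^t,e^t)$:
   $$0\in\mathcal A(w)+\delta_t(w-w^0)+P_t(w-w^{t-1}).$$
   - Set $r^t=P_t\big(M_t^{-1}e^t-(w^t-w^{t-1})\big)$.
3. Return $w^T$.

Block $i$ has weight $\mu_i+\delta_t+\theta_i^2/\delta_t$, which is smallest when $\delta_t\approx\theta_i$. Blocks with very different tolerances are therefore weakly regularized at different times. This is the source of the gain over fixed regularization.

## 3. Complexity Analysis

### 3.1 Upper Complexity Bounds

Throughout this subsection, Assumptions 1–2 hold and all tolerances lie in $(0,1]$.

#### 3.1.1 Preliminary Lemmas

The proofs of the next three lemmas are in the appendices.

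**Lemma 3.1.** *Let $a,b\in(0,1]$, $\hat b=b+\mu$ and $\check b=b^2/\hat b$. Then*

$$
\mathcal J_\mu(b)\asymp\frac{1+\ln(\hat b/b)}{\sqrt{\hat b}},\qquad
\mathcal I_\mu(a,b)\asymp\begin{cases}(1+\ln(\check b/a))/b,&a\le\check b,\\ (a\hat b)^{-1/2},&\check b\le a\le\hat b,\\ (1+\ln(a/\hat b))/a,&a\ge\hat b.\end{cases}
$$

*Moreover, $1+\ln\frac1a+[\ln\frac1{\hat b}]_+=O(\mathcal I_\mu(a,b))$ and $\ln\frac1b=O(\mathcal J_\mu(b))$.*

**Lemma 3.2.** *If $v\in\mathcal A(w)$ and $\|v_i\|\le\varepsilon_i/R$ for all four blocks, then $w$ is an $\boldsymbol\varepsilon$-KKT point.*

**Lemma 3.3.** *Let $\ell\ge1$. A subproblem can be solved from any point by solving $O(\sqrt\ell)$ other subproblems, with no further oracle calls. In each of them, the weights of the min-blocks are multiplied by at least $\ell$, and no weight is decreased. The same holds with the max-blocks in place of the min-blocks.*

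#### 3.1.2 Iteration Complexity

The central estimate shows that shrinking the Tikhonov term does not spoil the residuals that have already reached their tolerances. Apart from bounds on the initial residual and on the domain, it uses only the monotonicity (2.1).

**Theorem 3.4** (Blockwise residual bounds). *For each $t\ge1$ and each block $i$ active at iteration $t$, there is $v_i^t\in\mathcal A_i(w^t)$ with*

$$
\|v_i^t\|\le2R\Big(\theta_i+2\sqrt{\delta_t(\mu_i+\delta_t)}\Big).
$$

*In addition,*

$$
\|w_i^t-w_i^{t-1}\|\le5R\sqrt{\frac{\delta_t}{\mu_i+\theta_i}}.
$$

*Proof.* For $t\ge1$, put $f^t=M_t^{-1}e^t$ and $E_t=\|f^t\|_{M_t}^2$. By the definitions of $e^t$ and $r^t$, the vector

$$
v^t:=r^t-\delta_t(w^t-w^0)+Q_tf^t \tag{3.1}
$$

satisfies $v_i^t\in\mathcal A_i(w^t)$ on the active blocks.

A convex function that is $\Lambda$-Lipschitz on its domain has a subgradient of norm at most $\Lambda$ at every point of that domain. Hence some $v^0\in\mathcal A(w^0)$ has $\|v^0\|^2\le10\Lambda^2$. Put $f^0=Q_0^{-1}v^0$ and $E_0=\|v^0\|^2$. Then (3.1) and $\|f^t\|_{Q_t}^2\le E_t$ hold for all $t\ge0$.

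We show that the potential

$$
H_t=\|D^{-1}r^t\|^2-\|w^t-w^0\|^2+\frac{4E_t}{\delta_t}
$$

is nonincreasing. Its second term includes all four blocks. If some blocks become inactive at iteration $t$, delete them from $r^{t-1}$, $f^{t-1}$ and $v^{t-1}$. This does not increase $H_{t-1}$.

Let $d=w^t-w^{t-1}$, which vanishes on the inactive blocks. From $r^t+P_td=P_tf^t$ and $P_t^{-1}=\delta_tD^{-2}$, expanding squares gives

$$
2\langle r^t-r^{t-1},d\rangle=\|f^t\|_{P_t}^2-\|d+P_t^{-1}r^{t-1}\|_{P_t}^2-\delta_t\big(\|D^{-1}r^t\|^2-\|D^{-1}r^{t-1}\|^2\big).
$$

Since $\delta_{t-1}=2\delta_t$,

$$
-2\big\langle\delta_t(w^t-w^0)-\delta_{t-1}(w^{t-1}-w^0),d\big\rangle=\delta_t\big(\|w^t-w^0\|^2-\|w^{t-1}-w^0\|^2\big)-3\delta_t\|d\|^2.
$$

By Young's inequality,

$$
2\langle Q_tf^t-Q_{t-1}f^{t-1},d\rangle\le2\|f^t\|_{Q_t}^2+2E_{t-1}+\tfrac12\|d\|_{Q_t+Q_{t-1}}^2.
$$

The three left sides add up to $2\langle v^t-v^{t-1},d\rangle$, which is at least $2\|d\|_\Sigma^2$ by (2.1). Also, $2\Sigma+3\delta_tI=Q_t+Q_{t-1}\succeq2Q_t$. Define

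$$
V_t=\|D^{-1}r^t\|^2-\|w^t-w^0\|^2,\qquad \Gamma_t=\|d+P_t^{-1}r^{t-1}\|_{P_t}^2+\|d\|_{Q_t}^2.
$$

Adding the three relations then gives

$$
\delta_t(V_t-V_{t-1})+\Gamma_t\le2E_t+2E_{t-1}. \tag{3.2}
$$

As a function of $d$, the quantity $\Gamma_t$ is a nonnegative quadratic with Hessian $2M_t$ and minimizer $-M_t^{-1}r^{t-1}$. By the choice of $\tilde w^t$ and (2.3),

$$
\Gamma_t\ge\|d+M_t^{-1}r^{t-1}\|_{M_t}^2=\|w^t-\tilde w^t\|_{M_t}^2\ge49E_t.
$$

In particular $\Gamma_t/2\ge6E_t$. Dividing (3.2) by $\delta_t$ therefore yields

$$
H_t+\frac{\Gamma_t}{2\delta_t}\le H_{t-1}. \tag{3.3}
$$

We have $H_0\le40\Lambda^2$, $\|w^t-w^0\|^2\le2\Lambda^2+2R^2$, and $42\Lambda^2+2R^2\le4R^2$. So (3.3) implies

$$
\|D^{-1}r^t\|\le2R,\qquad E_t\le R^2\delta_t,\qquad \Gamma_t\le8R^2\delta_t.
$$

The first claim follows from (3.1), because

$$
\|v_i^t\|\le2R\theta_i+2R\delta_t+\sqrt{(\mu_i+\delta_t)E_t}.
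$$

For the second claim, the triangle inequality gives

$$
\|d\|_{M_t}\le\sqrt{\Gamma_t}+\|r^{t-1}\|_{P_t^{-1}}\le5R\sqrt{\delta_t},
$$

and the weight of block $i$ is at least $\mu_i+\theta_i$. ∎

**Theorem 3.5** (Outer iteration complexity). *Algorithm 1 returns an $\boldsymbol\varepsilon$-KKT point. Moreover, $T_x=O(N_x)$ and $T_y=O(N_y)$.*

*Proof.* Let $t$ be the last iteration at which block $i$ is active. By (2.4), $\sqrt{\delta_t(\mu_i+\delta_t)}\le\theta_i$. Theorem 3.4 then gives $\|v_i^t\|\le6R\theta_i$.

After iteration $T_x$, the set $\mathcal A_z(w)$ does not change, and $\mathcal A_x(w)$ changes only through $\nabla_xF(x,y)$. By Theorem 3.4 and (2.4),

$$
\|y^T-y^{T_x}\|\le\sum_{t>T_x}5R\sqrt{\frac{\delta_t}{\mu+\theta_y}}\le13R\theta_x.
$$

In the same way, $\|x^T-x^{T_y}\|\le13R\theta_y$. Thus some $v\in\mathcal A(w^T)$ satisfies $\|v_i\|\le(6R+13R\Lambda)\theta_i\le\varepsilon_i/R$ for every $i$, and Lemma 3.2 applies.

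The bounds on $T_x$ and $T_y$ follow from (2.4) and the last statement of Lemma 3.1. ∎

Next we bound the work of each player on one subproblem. The idea of letting the players work separately once regularization has made their coupling weak is also used in [13].

**Theorem 3.6** (Complexity for each outer iteration). *A subproblem with weights $M$ can be solved from any point with*

$$
O\Big(1+\tfrac1{\sqrt{m_x}}+\tfrac1{\sqrt{m_xm_z}}+\tfrac1{\sqrt{m_xm_y}}\Big)\ x\text{-calls}\quad\text{and}\quad O\Big(1+\tfrac1{\sqrt{m_y}}+\tfrac1{\sqrt{m_ym_u}}+\tfrac1{\sqrt{m_xm_y}}\Big)\ y\text{-calls}.
$$

*A one-player subproblem needs only that player's calls, and the last term is absent.*

*Proof.* Let $G_0(w)=G(w)-\Sigma w$ and $L=\Lambda(R+2)$. On $\operatorname{dom}\psi$, each block of $G_0$ is $L$-Lipschitz in each block on which it depends. Projecting a starting point onto $\operatorname{dom}\psi$ does not increase its distance to $w^*$. We make this projection before each of the two direct steps below.

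*One player.* Consider $(x,z)$; the other player is symmetric. Apply Lemma 3.3 with

$$
\ell=1+\frac{20L}{m_x}+\frac{400L^2}{m_xm_z}.
$$

In each resulting subproblem, with weights $M'$, the map $G_0$ is Lipschitz from $\|\cdot\|_{M'}$ to $\|\cdot\|_{M'^{-1}}$ with constant at most

$$
L/m_x'+L/\sqrt{m_x'm_z'}\le\tfrac1{10}.
$$

Replace $G_0(w)$ by $G_0(\tilde w)$ in the inclusion and solve it exactly by one proximal step. The solution $w$ has residual $e=G_0(w)-G_0(\tilde w)$, so (2.3) gives (2.2). The total cost is $O(\sqrt\ell)$.

*Two weakly coupled players.* Suppose $L/\sqrt{m_xm_y}\le1/20$. Each player fixes the other's blocks at $\tilde w$ and solves its one-player subproblem twice, first from $\tilde w$ and then from the result. This gives (2.2) with $1/64$ in place of $1/8$. The combined point $w$ therefore has one-player residuals of total norm at most $\frac1{63}\|w-\tilde w\|_M$.

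Updating $\nabla_xF$ and $\nabla_yF$ to their values at $w$ changes the residual by at most $\frac1{20}\|w-\tilde w\|_M$. Since $\frac1{63}+\frac1{20}<\frac19$, (2.3) gives (2.2).

*Two players in general.* Choose $\ell_1\in[1,\max\{1,20L/m_x\}]$ and $\ell_2\in[1,\max\{1,20L/m_y\}]$ with

$$
\ell_1\ell_2=\max\{1,\ 400L^2/(m_xm_y)\}.
$$

Apply Lemma 3.3 to the min-blocks with $\ell_1$, and then to the max-blocks with $\ell_2$. This produces $O(\sqrt{\ell_1\ell_2})$ weakly coupled subproblems. The number of $x$-calls is of order at most

$$
\sqrt{\ell_1\ell_2}\Big(1+\frac1{\sqrt{\ell_1m_x}}+\frac1{\sqrt{\ell_1\ell_2m_xm_z}}\Big)=\sqrt{\ell_1\ell_2}+\sqrt{\frac{\ell_2}{m_x}}+\frac1{\sqrt{m_xm_z}}.
$$

Since $\ell_2\le1+20L/m_y$, this is the stated bound. The count of $y$-calls is symmetric. ∎

**Theorem 3.7** (Total complexity). *Algorithm 1 finds an $\boldsymbol\varepsilon$-KKT point of (1.1) with $O(N_x)$ $x$-calls and $O(N_y)$ $y$-calls.*

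*Proof.* Let $m_i(\delta)=(\delta^2+\mu_i\delta+\theta_i^2)/\delta$, so that iteration $t$ has weights $m_i(\delta_t)$. For $\delta\in[\delta_t,2\delta_t]$ we have $m_i(\delta)\le2m_i(\delta_t)$. Hence

$$
\sum_{t\ge1}\frac1{\sqrt{m_i(\delta_t)m_j(\delta_t)}}\le\frac2{\ln2}\int_0^\infty\frac{d\delta}{\sqrt{(\delta^2+\mu_i\delta+\theta_i^2)(\delta^2+\mu_j\delta+\theta_j^2)}}.
$$

Similarly, $\sum_tm_i(\delta_t)^{-1/2}=O(\mathcal J_{\mu_i}(\theta_i))$. Replacing each $\theta_i$ by $\varepsilon_i$ changes these integrals by factors that depend only on $\Lambda$. Now sum the bounds of Theorem 3.6 over $t\le T_x$ and $t\le T_y$, respectively, and use Theorem 3.5. ∎

### 3.2 Lower Complexity Bounds

Our hard instances hide a linear system. They use the classical geometrically decaying chain and a resisting oracle [14, 23]. As in [20], the chain can be hidden in a proximal oracle. Its condition number is tuned to the looser of the two tolerances involved.

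For orthogonal $n\times n$ matrices $S_1,S_2$ and $s\in(0,1/2]$, let

$$
A=S_1-(1-s)S_2.
$$

The singular values of $A$ lie in $[s,2]$. A *forward query* at $\xi$ returns $(S_1\xi,S_2\xi)$. A *backward query* at $\lambda$ returns $(S_1^\top\lambda,S_2^\top\lambda)$. Let $e_1$ be the first coordinate vector. The following lemma is proved in Appendix C.

**Lemma 3.8.** *Given $s$ and integers $N,N'\ge0$, there are $n$ and $\omega\ge1/2$ with the following property. Consider a deterministic procedure that makes at most $N'$ queries, with at most $N$ forward queries or at most $N$ backward queries, and outputs $\xi,\lambda\in\mathbb R^n$. Then there are $S_1,S_2$ such that $\|A^{-1}e_1\|=\|A^{-\top}e_1\|=\omega$ and, for every $r>0$,*

$$
\min\Big\{\big\|\xi-\tfrac r\omega A^{-1}e_1\big\|,\ \big\|\lambda-\tfrac r\omega A^{-\top}e_1\big\|\Big\}\ge\frac r2\exp(-4s(N+1)).
$$

**Theorem 3.9** (Optimality). *Let $\Lambda\ge50$ and $\mu\in[0,1]$, and let all tolerances lie in $(0,2^{-30}]$. Suppose a deterministic algorithm finds an $\boldsymbol\varepsilon$-KKT point of every instance satisfying Assumptions 1–2, in every dimension, with at most $K_x$ $x$-calls and $K_y$ $y$-calls. Then $K_x=\Omega(N_x)$ and $K_y=\Omega(N_y)$, with absolute constants.*

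*Proof.* It suffices to treat each term of (1.2) separately. Let $\mathbb B$ be the unit ball of $\mathbb R^n$, and let $f,f'$ be known vectors of norm at most 1, chosen below.

An unused constraint is the constant $-1$. An unused player has a scalar variable with domain $\{0\}$; if that player is the maximizer, we add $-\frac\mu2y^2$ to $F$. All instances below satisfy Assumption 1 with $\Lambda=50$. In Lemma 3.8 we take $N'=3(K_x+K_y)+1$.

*Step 1: a common reduction for the terms $\mathcal I$.* We consider three choices:

$$
(a,b,\nu,N)=(\varepsilon_x,\varepsilon_y,\mu,\min\{K_x,K_y\}),\quad(\varepsilon_c,\varepsilon_x,0,K_x),\quad(\varepsilon_p,\varepsilon_y,\mu,K_y).
$$

For each, we turn the algorithm into a procedure as in Lemma 3.8. With $\rho=A\xi-f$, its output will satisfy $\xi\in\mathbb B$ and

$$
\|(\nu'+\tau)\xi-f'+A^\top\lambda\|\le2b,\qquad \|\rho\|\le2\langle\lambda,\rho\rangle+3a. \tag{3.4}
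$$

Here $0\le\nu'\le2\nu$ and $\tau\ge0$, with $\tau=0$ unless $\|\xi\|=1$.

For the first choice, take $g=h=\iota_{\mathbb B}$ and

$$
F(x,y)=-\tfrac\mu2\|y\|^2+\langle f',y\rangle-\langle x,Ay-f\rangle.
$$

An $x$-call needs one forward query, and a $y$-call needs one backward query. Set $(\lambda,\xi)=(x,y)$. Stationarity in $y$ gives the first inequality in (3.4). Stationarity in $x$ gives $\|\rho-\tau'\lambda\|\le a$, where $\tau'\ge0$ vanishes unless $\|\lambda\|=1$. Thus $\|\rho\|\le\tau'+a$ and $\langle\lambda,\rho\rangle\ge\tau'-a$, which imply the second inequality.

For the other two choices, only the player in question is used. Its variable is $(\xi_1,\xi_2,\sigma)$, where $\sigma=(\sigma^+,\sigma^-)\in\mathbb R^{2n}$. Take $F=-\frac\mu2\|y\|^2$. The player's proximal term, $g$ or $h$, equals

$$
-\langle f',\xi\rangle+\|\sigma\|\quad\text{if }(\xi_1,\xi_2)=(S_1\xi,S_2\xi)\text{ with }\xi\in\mathbb B\text{ and }\|\sigma\|\le2,
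$$

and $+\infty$ otherwise. Its constraints are the known affine inequalities

$$
\pm\big(\xi_1-(1-s)\xi_2-f\big)-\sigma^\pm\le0.
$$

Denote the multiplier by $z=(z^+,z^-)$. For a unit vector $z\ge0$, take $\xi=0$ and $\sigma=2z$. The inner product of $z$ with the constraint vector is then at most $\sqrt2-2$, so Assumption 2 holds.

A proximal mapping is computed by projecting $\frac12(S_1^\top\xi_1+S_2^\top\xi_2+\alpha f')$ onto $\mathbb B$ and applying $S_1,S_2$; the $\sigma$-part is explicit. This takes two backward queries and one forward query. The other player's calls need no queries. From the output, recover $\xi=S_1^\top\xi_1$ by one backward query, and set $\lambda=z^+-z^-$.

Apply the map $(S_1^\top,S_2^\top)$, of norm $\sqrt2$, to the $(\xi_1,\xi_2)$-part of the stationarity residual. This gives the first inequality in (3.4), with $\nu'=2\nu$. Stationarity in $\sigma$, feasibility and complementarity give, respectively,

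$$
\langle z,\sigma\rangle\ge(1-b)\|\sigma\|\ge\tfrac12\|\sigma\|,\qquad \|\rho\|\le\|\sigma\|+a,\qquad \langle z,\sigma\rangle\le\langle\lambda,\rho\rangle+a.
$$

Together these give the second inequality in (3.4).

In Steps 2 and 3, let $\hat b=b+\nu$ and $\check b=b^2/\hat b$.

*Step 2: the case $a\le\hat b$.* Choose

$$
s=2^{11}\sqrt{\hat b\max\{a,\check b\}},\qquad r=\frac{s}{16(s+\nu)},\qquad f=\frac r\omega e_1,\qquad f'=0.
$$

Then $16b\le s\le1/8$, and $\xi^*=A^{-1}f$ has norm $r$. Pair the vector in the first inequality of (3.4) with $\xi-\xi^*$. We have $\tau\langle\xi,\xi-\xi^*\rangle\ge0$ and $\langle\xi,\xi-\xi^*\rangle\ge-r\|\xi-\xi^*\|$, so

$$
\langle\lambda,\rho\rangle\le2(b+\nu r)\|\xi-\xi^*\|\le\tfrac s4\|\xi-\xi^*\|.
$$

Since $\|\rho\|\ge s\|\xi-\xi^*\|$, the second inequality of (3.4) gives $\|\xi-\xi^*\|\le6a/s$. By Lemma 3.8 and $s+\nu\le2^{12}\hat b$,

$$
4s(N+1)\ge\ln\frac{s^2}{192\,a(s+\nu)}\ge1+[\ln(\check b/a)]_+.
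$$

As $s\le1/8$, it follows that $N\ge(1+[\ln(\check b/a)]_+)/(8s)$. This is $\Omega(\mathcal I_\nu(a,b))$ by Lemma 3.1.

*Step 3: the case $a>\hat b$.* Choose $s=2^{11}a$, $f=0$ and $f'=e_1/(4\omega)$. Then $\lambda^*=A^{-\top}f'$ has norm $1/4$. Pairing the vector in the first inequality of (3.4) with $\xi$ gives

$$
\langle\lambda,\rho\rangle\le\tfrac14\|\rho\|+2b\|\xi\|.
$$

The second inequality then gives $\frac s2\|\xi\|\le4b\|\xi\|+3a$. Hence $\|\xi\|<1$ and $\tau=0$, so the first inequality yields $\|\lambda-\lambda^*\|\le2\hat b/s$. By Lemma 3.8,

$$
4s(N+1)\ge\ln\frac{s}{16\hat b}\ge1+\ln(a/\hat b).
$$

Again $s\le1/8$, so $N=\Omega(\mathcal I_\nu(a,b))$.

*Step 4: the terms $\mathcal J$.* Let $(b,\nu,N)$ be $(\varepsilon_x,0,K_x)$ or $(\varepsilon_y,\mu,K_y)$. Use only the corresponding player, with variable $\xi\in\mathbb B$. Set $s^2=\nu/8+4b\le1/4$ and $f=e_1/(2\omega)$. Take $F=4\|A\xi-f\|^2$ for the minimizer, and its negative for the maximizer.

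The curvature is at least $8s^2\ge\nu$, and each call needs one query of each kind. Stationarity implies $\|\xi-A^{-1}f\|\le b/(8s^2)$. By Lemma 3.8,

$$
N+1\ge\frac{\ln(2s^2/b)}{4s}=\frac{\ln(8+\nu/(4b))}{4s}\asymp\mathcal J_\nu(b).
$$

The fraction is at least 2. For $s\le1/4$ this follows from $\ln8>2$, and for $s>1/4$ it follows from $b\le2^{-30}$. Therefore $N=\Omega(\mathcal J_\nu(b))$. ∎

## 4. Concluding Remarks

We have determined the deterministic first-order complexity of (1.1) for each player, as a function of four KKT tolerances and the strong concavity modulus. In the convex-concave case, the link between two groups of conditions is priced by the looser tolerance, and the tighter tolerance enters through a logarithm that cannot be removed.

Compactness and Slater's condition do more in our analysis than guarantee a KKT point. The potential $H_t$ is indefinite, so the iterates may drift away from the solution set, and these assumptions limit the drift.

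The bounds are tight for fixed $\Lambda$, and we have not optimized the dependence on it. The method needs to know $\Lambda$ and $\mu$. The lower bounds allow the dimensions and the numbers of constraints to grow, so problems with few constraints may be easier. Parameter-free versions and lower bounds for randomized methods remain open.

## Appendix A. Accelerated Reduction of Subproblems

We prove Lemma 3.3. Step 1 is an accelerated proximal point method [5] applied to one side of a saddle problem, as in [6, 7, 11]. Step 2 is accumulative regularization [1, 4, 9]. The two are also combined in [6].

Rescale the blocks so that $M=I$. Write $w=(\xi,\eta)$ for the min- and max-blocks. Then $\mathcal T$ is the saddle operator of a function $\Phi$ that is 1-strongly convex in $\xi$ and 1-strongly concave in $\eta$. Normalize $\Phi(\xi^*,\eta^*)=0$. The statement for the max-blocks follows by considering $-\Phi$.

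*Step 1: reducing the distance.* Set $\xi_0=\zeta_0=\tilde\xi$ and $\hat\eta_0=\tilde\eta$. For $k\ge1$, let

$$
\tau_k=\frac2{k+1},\qquad \bar\xi_k=(1-\tau_k)\xi_{k-1}+\tau_k\zeta_{k-1}.
$$

Solve the subproblem for $\Phi+\frac\ell2\|\xi-\bar\xi_k\|^2$, whose weights are $(\ell+1,1)$, from $(\bar\xi_k,\hat\eta_{k-1})$. This gives $(\xi_k,\eta_k)$ and a vector $(\gamma_k,-\chi_k)\in\mathcal T(\xi_k,\eta_k)$. Put

$$
\zeta_k=\zeta_{k-1}-\frac{\gamma_k}{\ell\tau_k},\qquad \hat\eta_k=\eta_k+\chi_k,\qquad \Delta_k=\Phi(\xi_k,\eta_k)+\tfrac12\|\chi_k\|^2.
$$

By (2.3),

$$
\frac{\|\gamma_k+\ell(\xi_k-\bar\xi_k)\|^2}{\ell+1}+\|\chi_k\|^2\le\frac{(\ell+1)\|\xi_k-\bar\xi_k\|^2+\|\eta_k-\hat\eta_{k-1}\|^2}{49}.
$$

Using $\ell+1\le2\ell$ and expanding the first square, we obtain

$$
\frac{\|\gamma_k\|^2}{2\ell}+\langle\gamma_k,\xi_k-\bar\xi_k\rangle+\tfrac12\|\chi_k\|^2\le\tfrac16\|\eta_k-\hat\eta_{k-1}\|^2.
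$$

Combining this with convexity in $\xi$ gives, for all $\xi$ in the domain,

$$
\Phi(\xi,\eta_k)\ge\Delta_k+\langle\gamma_k,\xi-\bar\xi_k\rangle+\frac{\|\gamma_k\|^2}{2\ell}-\tfrac16\|\eta_k-\hat\eta_{k-1}\|^2. \tag{A.1}
$$

Strong concavity gives, for all $\eta$ in the domain,

$$
\Phi(\xi_k,\eta)\le\Delta_k-\tfrac12\|\eta-\hat\eta_k\|^2. \tag{A.2}
$$

Taking $\eta=\eta^*$ in (A.2) shows that $\Delta_k\ge\frac12\|(\xi_k,\hat\eta_k)-w^*\|^2$.

Let $k\ge2$. Add (A.1) at $\xi_{k-1}$ with weight $1-\tau_k$ and at $\xi^*$ with weight $\tau_k$. Bound the left sides by (A.2) at index $k-1$ and by $\Phi(\xi^*,\eta_k)\le-\frac12\|\eta_k-\eta^*\|^2$. Since $(1-\tau_k)/2\ge1/6$, we get

$$
\Delta_k+\frac{\ell\tau_k^2}2\big(\|\zeta_k-\xi^*\|^2-\|\zeta_{k-1}-\xi^*\|^2\big)\le(1-\tau_k)\Delta_{k-1}.
$$

As $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, the sequence $\Delta_k/\tau_k^2+\frac\ell2\|\zeta_k-\xi^*\|^2$, $k\ge1$, is nonincreasing. By (A.1) at $\xi^*$, its first term is at most

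$$
\tfrac\ell2\|\tilde\xi-\xi^*\|^2+\tfrac16\|\eta_1-\tilde\eta\|^2-\tfrac12\|\eta_1-\eta^*\|^2\le\tfrac\ell2\|\tilde w-w^*\|^2.
$$

Consequently,

$$
\|(\xi_k,\hat\eta_k)-w^*\|\le\frac{2\sqrt\ell}{k+1}\|\tilde w-w^*\|.
$$

Thus $\lceil400\sqrt\ell\rceil$ subproblems reduce the distance to $w^*$ by the factor $\beta=1/200$.

*Step 2: reducing the residual.* Let $J\ge1$ be the least integer with $4^J\ge\ell$. Set $\mathcal T_0=\mathcal T$, $w_0=\tilde w$ and $d_0=\|\tilde w-w^*\|$. We construct operators $\mathcal T_j$ with weights $4^j$ and zeros $w_j^*$.

For $j=0,\dots,J-1$, apply Step 1 to $4^{-j}\mathcal T_j$, with $\ell/4^j\ge1$ in place of $\ell$, starting from $w_j$. This gives $w_{j+1}$ with $\|w_{j+1}-w_j^*\|\le\beta\|w_j-w_j^*\|$. Define

$$
\mathcal T_{j+1}(w)=\mathcal T_j(w)+3\cdot4^j(w-w_{j+1}).
$$

Monotonicity of $\mathcal T_j$ implies $\|w_{j+1}-w_{j+1}^*\|\le\|w_{j+1}-w_j^*\|$. By induction,

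$$
\|w_j-w_j^*\|\le\beta^jd_0,\qquad \|w_{j+1}-w_j\|\le2\beta^jd_0.
$$

Finally, solve the subproblem $\mathcal T_J$ from $w_J$. The result $(w,e_J)$ satisfies $\|e_J\|\le(4\beta)^Jd_0$ and $\|w-w_J\|\le2\beta^Jd_0$. Hence $\|w-w_j\|\le4\beta^jd_0$ for each $j$. The vector

$$
e=e_J-\sum_{j=1}^J3\cdot4^{j-1}(w-w_j)
$$

belongs to $\mathcal T(w)$, and

$$
\|e\|\le4d_0\sum_{j\ge1}(4\beta)^j=\tfrac4{49}d_0\le\tfrac18d_0.
$$

This is (2.2). Every subproblem used has weight at least $\ell$ on $\xi$ and at least 1 on $\eta$. Their number is $1+\sum_{j<J}\lceil400\sqrt{\ell/4^j}\rceil=O(\sqrt\ell)$. ∎

## Appendix B. Integral Estimates and Multiplier Bounds

### B.1 Proof of Lemma 3.1

Since $\hat b\check b=b^2$ and $\mu\le\hat b+\check b\le\mu+2b$, we have

$$
\delta^2+\mu\delta+b^2\asymp(\delta+\hat b)(\delta+\check b)\asymp\max\{\delta,\hat b\}\max\{\delta,\check b\}=:\phi(\delta).
$$

Thus

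$$
\mathcal J_\mu(b)\asymp\int_0^\infty\frac{d\delta}{\sqrt{\delta\phi(\delta)}}=\frac{4+2\ln(\hat b/b)}{\sqrt{\hat b}},\qquad
\mathcal I_\mu(a,b)\asymp\int_0^\infty\frac{d\delta}{\max\{\delta,a\}\sqrt{\phi(\delta)}}.
$$

Split the last integral at $a$, $\check b$ and $\hat b$. In the three cases of the lemma it equals, respectively,

$$
\frac{3+\ln(\check b/a)}{b}-\frac1{\hat b},\qquad \frac{4-\sqrt{\check b/a}}{\sqrt{a\hat b}}-\frac1{\hat b},\qquad \frac{3-b/\hat b+\ln(a/\hat b)}{a}.
$$

These have the stated orders.

For the last statement, the second integrand is at least $1/2$ on $[0,1]$, and at least $1/(2\delta)$ on $[\min\{a,\hat b\},1]$. The first integrand is at least $1/(2\delta)$ on $[b,1]$. ∎

### B.2 Proof of Lemma 3.2

We have $v_z+c(x)\in\mathcal N_Z(z)$ and $0\in Z$. Hence $\langle z,c(x)\rangle\ge-R\|v_z\|\ge-1$.

The vector $v_x$ is a subgradient of $F(\cdot,y)+g+\langle z,c(\cdot)\rangle$ at $x$. The function $F(\cdot,y)+g$ varies by at most $2\Lambda^2$ on $\operatorname{dom}g$. With $\bar x$ from Assumption 2, the subgradient inequality gives

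$$
\|z\|/\Lambda\le-\langle z,c(\bar x)\rangle\le2\Lambda^2-\langle z,c(x)\rangle+\Lambda\|v_x\|\le4\Lambda^2.
$$

Thus $\|z\|<R$, and $\mathcal N_Z(z)$ is the normal cone of the nonnegative orthant. It follows that $c_i(x)\le-(v_z)_i$, with equality when $z_i>0$. Therefore

$$
\|[c(x)]_+\|\le\|v_z\|\le\varepsilon_c,\qquad \textstyle\sum_i|z_ic_i(x)|\le R\|v_z\|\le\varepsilon_c.
$$

The argument for $(y,u)$ is the same, and the two stationarity conditions are immediate. ∎

## Appendix C. The Resisting Oracle

We prove Lemma 3.8. Let $k=2N'+2$. Take a model space consisting of $J$ orthogonal *layers*, each a copy of $\mathbb R^k$, indexed cyclically. Set $n=Jk$. Let $S$ shift each layer to the next, and let $\bar e$ be a unit vector in layer 0. Then

$$
(I-(1-s)S)^{-1}\bar e=\frac1{1-(1-s)^J}\sum_{i=0}^{J-1}(1-s)^iS^i\bar e.
$$

Let $\omega$ be the norm of this vector. It is at least $1/2$, because $\|I-(1-s)S\|\le2$.

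Consider the part of this vector in the layers at cyclic distance more than $2N+1$ from layer 0. As $J\to\infty$, its norm divided by $\omega$ tends to $(1-s)^{2N+2}\ge\exp(-4s(N+1))$. Fix $J$ so that this ratio is at least $\frac12\exp(-4s(N+1))$. By symmetry, the same statements hold with $S^\top$ in place of $S$.

We use $S_1=VW^\top$ and $S_2=VSW^\top$, where $W$ and $V$ are isometries from the model space onto $\mathbb R^n$. They are defined gradually on subspaces $\mathcal W$ and $\mathcal V$. Initially both subspaces equal $\operatorname{span}\{\bar e\}$, and $W\bar e=V\bar e=e_1$.

A forward query $\xi$ is answered as follows.

1. If $\xi\notin W\mathcal W$, choose a unit vector in layer 0 orthogonal to $\mathcal W$. Add it to $\mathcal W$, and let $W$ map it to the normalized component of $\xi$ orthogonal to the previous range of $W$.
2. Let $\bar\xi=W^{-1}\xi$. Enlarge $\mathcal V$ to contain $\bar\xi$ and $S\bar\xi$, and extend $V$ isometrically in any way.
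3. Return $(V\bar\xi,VS\bar\xi)$.

Backward queries are answered symmetrically, with $S^\top$ in place of $S$. At the end, apply operation 1 to the output $\xi$, and its counterpart to the output $\lambda$.

Each query increases the dimension of either subspace by at most two. The required vectors in layer 0 therefore exist. At every moment, $V$ and $W$ extend to isometries of the whole space that agree with all answers given so far. Fix such extensions at the end.

Call the *radius* of a subspace the largest cyclic distance from 0 of a layer on which it has a nonzero component. During a run of consecutive forward queries, the radius of $\mathcal W$ does not change, and that of $\mathcal V$ can grow only to the radius of $\mathcal W$ plus one. The symmetric statement holds for backward queries. There are at most $2N+1$ maximal runs, so both final radii are at most $2N+1$.

Thus $W^\top\xi$ and $V^\top\lambda$ vanish on all farther layers. Since

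$$
A^{-1}e_1=W(I-(1-s)S)^{-1}\bar e,\qquad A^{-\top}e_1=V(I-(1-s)S^\top)^{-1}\bar e,
$$

the lemma follows from the choice of $J$. ∎
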